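\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\done}{\hfill$\square$}

\title{Is the Disagreement Dividend Renewable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the production game of \citet{Bonomi2024}, co-workers with different models may work harder in order to convert each other. Conversion, however, ends the disagreement. We ask how long a manager who re-pairs $N$ workers after every project can keep it alive. Models carry over between projects but evidence does not, workers care only about the current project, and no evidence is conclusive. The maximal expected number of disagreeing teams is linear or quadratic in $N$ unless persuasion runs in a cycle. With a cycle it is $\exp(\gamma N+O(\log N))$, where $1/\gamma$ is the length of a shortest cycle in an explicit weighted graph. We also find the best output per worker over superlinear, subexponential horizons. Cycles arise within the original game. With Gaussian views, for instance, they arise in one equilibrium with three identical technologies, and in the unique equilibrium for suitable technologies that have equal means and are arbitrarily close to identical. In both cases a large workforce in which everybody is wrong outproduces every like-minded workforce for exponentially many rounds.

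\medskip
\noindent\textit{JEL} Codes: C73, D23, D83, M54.

\noindent\textbf{Keywords:} disagreement; team formation; hypothesis testing; intransitivity.
\end{abstract}

\newpage
\section{Introduction}

\begin{quote}
\textit{``Both teachers and learners go to sleep at their post, as soon as there is no enemy in the field.''}
\begin{flushright}(John Stuart Mill, \textit{On Liberty})\end{flushright}
\end{quote}

An opponent is a reason to work. \citet{Bonomi2024} makes this precise in a two-period game between co-workers who hold different models of the available technologies. Each gives up her model if a likelihood ratio test rejects it in favor of her partner's, and each may raise her effort to produce evidence that will convert the other. The extra output is the \textit{disagreement dividend}. It gives a manager a reason to pair people who disagree.

A manager who does so repeatedly meets a difficulty. The effort she wants is aimed at ending the disagreement, and sometimes it succeeds. Workers only adopt models held by their partners, so a model that loses its last holder never returns. Is disagreement then a fixed stock that the firm runs down, or can teams be arranged so that it replenishes itself?

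We let a manager re-pair $N$ workers after each project, a project being one play of Bonomi's game. Three features of the set-up matter. Workers care only about the current project. Models are passed from one project to the next, while data are not. Finally, no outcome is conclusive, so either member of a team may end up converting the other. Say that one model \textit{beats} another if a team holding the two is more likely to agree on the first than on the second.

We find that the answer depends on whether this relation has a cycle. Without one, the largest expected number of disagreeing teams is of order $N$, or of order $N^2$ if two models tie. With one, it equals $\exp(\gamma N)$ up to a polynomial factor. To compute $\gamma$, give each arc of the relation a length equal to the reciprocal of the winner's log odds. Then $1/\gamma$ is the length of the shortest cycle. A simple rotation on that cycle attains the rate, and no use of reserves or of several cycles improves on it. This is our main result (proposition \ref{prop:life}).

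We then turn to output. Over horizons much longer than $N$ but subexponential, we obtain the exact limit of the best output per worker (proposition \ref{prop:output}). Suppose that all models are equally productive alone and that every disagreeing team pays a dividend. Then a gain per worker survives over these horizons if and only if there is a cycle, and $\gamma$ is the exact exponential rate of the horizon at which it disappears.

One might doubt that optimal statistical tests, applied to a fixed truth, can run in a circle. They cannot if there are at most two technologies, each correctly described by one of the two available views (lemma \ref{lem:two}). But three identical technologies admit an equilibrium with a cycle, provided that the views are equally falsifiable and effort raises the power of the test at the margin (proposition \ref{prop:three}). With Gaussian views and moderate externalities, moreover, \textit{every} pattern of wins, losses and ties occurs under a unique equilibrium, for suitable technologies with equal means and almost equal distributions (proposition \ref{prop:any}). A cycle does need to be managed: random pairing always leads to unanimity in polynomial expected time (proposition \ref{prop:random}).

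\subsection{Literature Review}

The project game, its equilibrium concept and the dividend are due to \citet{Bonomi2024}. \citet{Bonomi2025} develops a version with heterogeneous priors and shows that a large workforce should be matched negatively assortatively. In both papers teams are formed once. Our question concerns the effect of today's teams on the teams that can be formed tomorrow. That differences of opinion create incentives was shown earlier by \citet{CheKartik}. The tendency of organizations to lose such differences is studied by \citet{March} and \citet{VdS}. March restores diversity through recruits with new beliefs, whereas no new belief ever enters our firm. \citet{Nyarko} shows that the beliefs of one misspecified learner can cycle.

The composition of our workforce is a controlled, biased version of the voter model \citep{HolleyLiggett}. Uncontrolled populations with cyclic dominance have been studied extensively; see \citet{AkinLosert} for zero-sum dynamics, and \citet{RMF} and \citet{SC} for extinction times. Our control problem is also a special probabilistic vector addition system. For strongly connected systems of that kind, \citet{Brazdil} prove that the maximal expected termination time is linear or at least quadratic. \citet{Ajdarow} separates near-polynomial growth from growth of at least $2^{\sqrt N}$, for a probabilistic notion of asymptotic estimate. These papers treat much more general systems, and our linear and quadratic cases use standard drift arguments. We are not aware of an earlier determination of the exponential rate. Finally, proposition \ref{prop:any} borrows the idea of intransitive dice \citep{ST} and of realizing an arbitrary tournament by pairwise comparisons \citep{McGarvey,MoonMoser}.

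Section \ref{sec:ill} gives an example and section \ref{sec:model} the model. Section \ref{sec:life} solves the manager's problem, section \ref{sec:cycles} constructs cycles, and section \ref{sec:random} considers random pairing. Section \ref{sec:end} concludes. Proofs are in the appendix.

\section{An Illustration with Four Engineers}\label{sec:ill}

We adapt the opening example of \citet{Bonomi2024}. A firm has four engineers and three approaches, numbered modulo 3. All three work: effort $e\in[0,1]$ costs $ce^2/2$ and yields a breakthrough with probability $e$. A breakthrough is worth 1 to its author and $\beta>0$ to her partner. An engineer who \textit{dismisses} an approach thinks that it never yields anything. After the first of two periods, she adopts her partner's model if she has seen an outcome that her own model rules out and his does not. Alone, or in the second period, she puts $e^{\HH}=1/c$ into an approach that she believes in. Let $e^*=e^{\HH}(1+\beta e^{\HH})$ and suppose $e^*<1$.

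Suppose first that two engineers believe only in approach 1 and two only in approach 2. In a mixed team each member values the other's conversion at $\beta e^{\HH}$, so both start with effort $e^*$. The team comes to agree when exactly one member has a breakthrough. The size of the first camp is therefore a fair random walk, absorbed at 0 and 4. However teams are scheduled, the firm can expect at most $2/[e^*(1-e^*)]$ mixed teams before the dividend is gone.

Now let each engineer dismiss just one approach. A holder of model $m_j$ dismisses $j$ and, alone or in the second period, uses $j+1$. Pair Ann, who holds $m_{j+1}$, with Bob, who holds $m_j$. Bob has no objection to Ann's usual approach, $j+2$, and gains nothing by converting her. He is content to start on $j+2$ with effort $e^{\HH}$. Ann does object to Bob's usual approach, $j+1$. To convert him she works on $j$, which he dismisses, and solves
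\[
\max_e\; e-\tfrac{c}{2}e^2+\beta e^{\HH}e .
\]
She chooses $e^*$ and converts Bob with probability $e^*$. She is never converted herself.

Start with all three models present. One of them, say $m_j$, has two holders. The manager pairs one of these with the holder of $m_{j+1}$ and lets the other two engineers work alone. Afterwards all three models are still present, so she can apply the same rule again. In every round, forever, the firm expects $\beta(e^{\HH})^2$ more breakthroughs than a firm whose engineers know the truth.

The example is special because conversion goes one way only. With noisy evidence any camp can be lost through bad luck, and the question becomes how long the manager can prevent this.

\section{Production with Repeated Team Formation}\label{sec:model}

\subsection{Projects}

A project is the game of \citet{Bonomi2024}. There is a finite set $K$ of technologies. Effort $e\in[0,b]$ in technology $k$ yields real output with distribution $Q_k(\cdot|e)$, independently across workers and periods. There are two \textit{views} of a technology, an optimistic one $\HH(\cdot|e)$ and a skeptical one $\LL(\cdot|e)$. A \textit{model} $m\in M=\{\HH,\LL\}^K$ assigns a view to each technology.

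In each of two periods, two workers simultaneously choose a technology and an effort. Actions and outputs are observed by both. Worker $i$ receives $u(y^i,e^i)+v(y^{-i})$ per period, where $u$ and $v$ are strictly increasing in output. Expected outputs and payoffs are finite. Write $U_{\HH}(e)=\E_{\HH}[u(Y,e)|e]$, and define $U_{\LL}$ likewise.

\begin{assumption}\label{ass:base}
(i) In the sense of first-order stochastic dominance, $Q_k$ and $\HH$ increase strictly in $e$, $\LL$ increases weakly, and $\HH(\cdot|e)$ dominates $\LL(\cdot|e)$, strictly if $e>0$.
(ii) $U_{\HH}$ and $U_{\LL}$ are continuous, are differentiable on $(0,b)$, and have unique maximizers $b>e^{\HH}>e^{\LL}\ge0$.
(iii) The experiment $(\HH(\cdot|e),\LL(\cdot|e))$ becomes more informative in Blackwell's order as $e$ increases.
\end{assumption}

Between the periods, workers with different models each test their own model against the partner's, using both first-period outputs. The test is the likelihood ratio test of size exactly $\alpha$, with independent randomization at the critical value. A worker whose test rejects adopts the partner's model.

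In a \textit{hypothesis testing (HT) equilibrium}, second-period actions depend on the current models and maximize each worker's second-period payoff under the model she then holds. First-period actions are mutual best responses. Each worker evaluates the sum of her two payoffs under her initial model, anticipating both tests.

To these ingredients we add the requirement that evidence is never conclusive.

\begin{assumption}\label{ass:noise}
We have $0<\alpha<1$. For every $k$ and $e$, the distributions $Q_k(\cdot|e)$, $\HH(\cdot|e)$ and $\LL(\cdot|e)$ are mutually absolutely continuous.
\end{assumption}

Assumptions \ref{ass:base} and \ref{ass:noise} are maintained from now on.

\subsection{Who Converts Whom}

Fix a \textit{pool} $S\subseteq M$ of $s\ge2$ models and, for each pair of them, a pure HT equilibrium. The word \textit{team} will always mean a pair with different initial models. A worker outside a team takes a fixed statically optimal action in both periods and keeps her model. This covers both working alone and working with a like-minded partner.

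All of the following quantities are computed under the truth $Q$. Let $y_m$ be the expected two-period output of a holder of $m$ outside a team, and let $\bar y=\max_{m\in S}y_m$. Let $Y_{mm'}$ be the expected two-period output of a team holding $m$ and $m'$. Let $p_{mm'}$ be the probability that both of its members end up with $m$.

\begin{lemma}\label{lem:pos}
For all distinct $m,m'\in S$, $p_{mm'}>0$.
\end{lemma}

We can therefore define the \textit{margin} and the \textit{log odds} of $m$ against $m'$,
\[
a_{mm'}=p_{mm'}-p_{m'm},\qquad \theta_{mm'}=\log\frac{p_{mm'}}{p_{m'm}} .
\]
The margin is also the probability that the holder of $m'$ switches minus the probability that the holder of $m$ does.

\begin{definition}
Model $m$ beats $m'$ if $a_{mm'}>0$, and the two tie if $a_{mm'}=0$. A cycle is a list of distinct models $m_1,\dots,m_\ell$ in which each $m_j$ beats $m_{j+1}$, indices being taken modulo $\ell$. A class is a strongly connected component of the directed graph of the beating relation.
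\end{definition}

A cycle has at least three models. We write $(m,m')\in C$ when $m'$ follows $m$ in cycle $C$.

\subsection{The Manager's Problem}

The firm has $N$ positions, and its \textit{state} $n\in\mathbb Z_+^S$ counts the holders of each model. The manager knows the environment and chooses the initial state. In each round she observes the history and forms any collection of disjoint teams. Projects then run independently, and each position carries its final model into the next round. Define
\begin{align*}
\Lambda(N)&=\sup\ \E[\text{number of teams ever formed}],\\
W(N,T)&=\sup\ \frac{1}{NT}\,\E[\text{total output in the first $T$ rounds}],
\end{align*}
where the suprema are over initial states and policies. Constants in asymptotic statements depend on the environment, the pool and the chosen equilibria, but not on $N$ or $T$.

\subsection{Discussion of the Assumptions}

Workers look one project ahead and test models on that project's data. This is literally correct if each position is filled in every round by a new worker, who learns her predecessor's final model but not the evidence behind it. Positions then resemble laboratories that hand down a school of thought. For long-lived workers the same specification is a behavioral assumption. Our results do not cover workers who accumulate data across projects.

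\section{The Lifetime of Disagreement}\label{sec:life}

When there is a cycle, define $\gamma>0$ by
\begin{equation}\label{eq:gamma}
\frac1\gamma=\min_{\text{cycles }C}\ \sum_{(m,m')\in C}\frac1{\theta_{mm'}} .
\end{equation}

\begin{proposition}\label{prop:life}
As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If there is no cycle and no tie, $\Lambda(N)=\Theta(N)$.
\item[(ii)] If there is no cycle and some pair ties, $\Lambda(N)=\Theta(N^2)$.
\item[(iii)] If there is a cycle, there are $c_1,c_2>0$ such that, for all large $N$,
\[
c_1\exp(\gamma N)\le\Lambda(N)\le N^{c_2}\exp(\gamma N).
\]
\end{enumerate}
\end{proposition}

In the first two cases disagreement is a stock. If all pairs tie with a common value $p_{mm'}=p$, a familiar voter-model identity measures it exactly. Any policy that keeps forming teams until unanimity forms, in expectation,
\begin{equation}\label{eq:frac}
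\frac{N^2}{4p}\Big(1-\sum_m (n_m/N)^2\Big)
\end{equation}
teams, where $n$ is the initial state. The term in parentheses is the usual fractionalization index. The manager controls when the stock is spent, but not its size.

A cycle gives every camp on it a source of recruits. If $m$ is matched only with a model $m'$ that it beats, a camp of size $n_m$ is wiped out with probability about $\exp(-\theta_{mm'}n_m)$. The cycle is as safe as its most exposed camp. The manager should therefore equalize $\theta_{mm'}n_m$ along it, which leads to (\ref{eq:gamma}).

\paragraph{Rotation} \textit{Hire only from a shortest cycle. Give each camp a quota inversely proportional to its log odds against the next camp. In each round, take a worker from a camp that is above its quota and pair him with a member of the preceding camp. This attains the rate $\gamma$. The least persuasive camps get the largest quotas.}

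\medskip
The harder half of part (iii) is that nothing does better. The manager could keep spare camps in reserve, call on a very favorable pairing only in emergencies, or move between cycles. The proof ranks pairings by how often they are used at each state. At almost every level of frequency, on a logarithmic scale, the pairings in use must contain a cycle. Gaining one unit of log frequency then requires $1/\theta_{mm'}$ additional workers for each arc of that cycle.

We next ask how much output a cycle can support. To keep all camps in balance, the manager must use each pairing on it in inverse proportion to its margin. Output per worker is then
\[
\rho(C)=\frac{\sum_{(m,m')\in C}Y_{mm'}/a_{mm'}}{2\sum_{(m,m')\in C}1/a_{mm'}} .
\]
Let $\rho^*$ be the largest of the following numbers: $\bar y$; $\rho(C)$ for every cycle $C$; and $Y_{mm'}/2$ for every tied pair whose models belong to the same class.

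\begin{proposition}\label{prop:output}
Let $N\to\infty$, with the horizon $T$ depending on $N$.
\begin{enumerate}
\item[(i)] If $T/N\to\infty$ and $(\log T)/N\to0$, then $W(N,T)\to\rho^*$.
\item[(ii)] We have $W(N,T)\to\bar y$ if there is no cycle and $T/N\to\infty$, and also if there is a cycle and $\liminf(\log T)/N>\gamma$.
\item[(iii)] Suppose that $y_m=\bar y$ and $Y_{mm'}>2\bar y$ for all distinct $m,m'\in S$. If there is a cycle and $\limsup(\log T)/N<\gamma$, then $\liminf W(N,T)>\bar y$.
\end{enumerate}
\end{proposition}

The third kind of term in $\rho^*$ describes a further use of cycles. Two evenly matched camps, left to themselves, drift until one disappears. If they belong to the same class, the manager can undo this drift by passing workers through the other camps of the class. Those camps may be unproductive, since an arbitrarily small share of the workforce is enough.

\section{Cycles of Persuasion}\label{sec:cycles}

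It remains to show that HT equilibria can produce cycles. There is one general obstacle.

\begin{lemma}\label{lem:two}
Suppose that $Q\in M$, so that each technology is correctly described by one of the views. Then neither the true model nor the model that is wrong about every technology lies on a cycle. In particular, there is no cycle if $|K|\le2$.
\end{lemma}

A third technology changes this. As in \citet{Bonomi2024}, call the views \textit{equally falsifiable} if $(\HH(\cdot|e),\LL(\cdot|e))$ and $(\LL(\cdot|e),\HH(\cdot|e))$ are Blackwell equivalent for every $e$. Let $\phi(e)$ be the power of the size-$\alpha$ likelihood ratio test of $\LL(\cdot|e)$ against $\HH(\cdot|e)$, based on one output.

\begin{proposition}\label{prop:three}
Let $|K|=3$ and $Q_k=\HH$ for every $k$. Suppose that the views are equally falsifiable, and that $\phi$ is continuous with a positive derivative at $e^{\HH}$. Let $S$ consist of the three models that are skeptical about exactly one technology. There are HT equilibria under which these models form a cycle and, for some $e^*>e^{\HH}$,
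\[
y_m=2\,\E_{\HH}[Y|e^{\HH}],\qquad Y_{mm'}-2y_m=\E_{\HH}[Y|e^*]-\E_{\HH}[Y|e^{\HH}]>0
\]
for all distinct $m,m'\in S$.
\end{proposition}

The mechanism is that of section \ref{sec:ill}. In each team only one member wants to convert the other, and she picks a test that the truth happens to let her win.

\begin{example}[Gaussian Views]\label{ex:gauss}
Let $b=2$, $\HH(\cdot|e)=\mathcal N(e,1)$, $\LL(\cdot|e)=\mathcal N(0,1)$, $u(y,e)=y-e^2/2$ and $v(y)=\beta y$, with $0<\beta\le1$. Then $e^{\HH}=1$ and $e^{\LL}=0$.
\end{example}

These views meet the conditions of proposition \ref{prop:three}. With $\beta=1$ and $\alpha=0.05$ one finds $e^*\approx1.39$. The two conversion probabilities are about $0.40$ and exactly $0.05$, so $\gamma\approx0.69$. The lifetime of disagreement grows roughly like $2^N$, and $\rho^*\approx2.19$, against $2$ for a workforce that knows the truth.

Proposition \ref{prop:three} relies on how workers choose between technologies that they consider equally good. The next result needs no such selection. It concerns the original form of horizontal disagreement, in which each camp champions a single technology.

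\begin{proposition}\label{prop:any}
In example \ref{ex:gauss}, let $K=\{1,\dots,s\}$ and $S=\{m_1,\dots,m_s\}$, where $m_k$ is optimistic about technology $k$ only.
\begin{enumerate}
\item[(i)] Pure equilibrium play in each team is unique and does not depend on $Q$. In the first period both members use their own technologies with the same effort $e^*>1$.
\item[(ii)] Let $A$ be any real antisymmetric $s\times s$ matrix and let $\varepsilon>0$. There are technologies satisfying assumptions \ref{ass:base} and \ref{ass:noise}, and a number $\kappa>0$, such that $a_{m_im_j}=\kappa A_{ij}$ for all $i\ne j$. Each $Q_k(\cdot|e)$ has mean $e$ and is within $\varepsilon$ of $\HH(\cdot|e)$ in total variation.
\end{enumerate}
For these technologies $y_m=2$ and $Y_{mm'}=2e^*+2$. Hence $\rho^*=e^*+1$ if the positive entries of $A$ contain a cycle, and $\rho^*=2$ otherwise.
\end{proposition}

Each test compares the difference between two outputs with a threshold. Who wins therefore depends on the shapes of the distributions, and such comparisons need not be transitive. Expected output in a single project is the same for every $A$. Yet identical technologies yield the finite stock (\ref{eq:frac}), while for $s\ge3$ arbitrarily close ones sustain the entire dividend over all the horizons of proposition \ref{prop:output}(i). The rate $\gamma$ is small when the perturbation is small, so the difference then shows only in a large firm.

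\section{The Role of the Manager}\label{sec:random}

Would a cycle preserve disagreement without anyone tracking the camps? Under uniform mixing it would not.

\begin{proposition}\label{prop:random}
Let $N$ be even, and let workers be paired uniformly at random in every round. Whatever the beating relation and the initial state, the expected number of rounds until unanimity is $O(N^2\log N)$.
\end{proposition}

Under rotation, a camp below its quota meets only a camp that it beats. Random pairing gives it no such protection. In a cyclic environment, deliberate team formation thus makes the difference between a polynomial and an exponential lifetime.

\section{Conclusion}\label{sec:end}

For a single project, a manager needs to know how hard a disagreeing team works. Over many projects she also needs to know who tends to convert whom. If that relation is acyclic, the dividend comes out of a stock of at most quadratic size. If it has a cycle, disagreement can be maintained for an exponential time, at a rate set by the shortest cycle. Since the true model lies on no cycle, the camps that achieve this are all mistaken. We have not determined the polynomial factor in proposition \ref{prop:life}(iii), nor how much inherited evidence a cycle can withstand.

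\newpage
\appendix
\section{Appendix}

\subsection{Preliminaries}

The likelihood ratio test is most powerful among tests of its size \citep{NP}. Its power is therefore at least $\alpha$, and garbling the experiment cannot raise it.

\paragraph{Proof of Lemma \ref{lem:pos}}
Let $L$ be the likelihood ratio of $m$ to $m'$ at the equilibrium actions. Given $L$, the holder of $m'$ switches with some probability $f(L)$, and the holder of $m$ independently keeps her model with some probability $g(L)$. Both functions are nondecreasing. Since $\E_{m'}f(L)=\alpha>0$ and $\E_mg(L)=1-\alpha>0$, assumption \ref{ass:noise} gives $\E_Qf(L)>0$ and $\E_Qg(L)>0$. Nondecreasing functions of one random variable have nonnegative covariance, so $p_{mm'}=\E_Q[f(L)g(L)]>0$. \done

\medskip
Let $\underline p=\min p_{mm'}$ and $\bar\theta=\max\theta_{mm'}$. Let $\delta_{mm'}\in\mathbb Z^S$ have entry $1$ at $m$, entry $-1$ at $m'$, and zeros elsewhere. The \textit{type} of a team is its pair of models $\tau=\{m,m'\}$. For a function $h$ on states and a state with $n_m,n_{m'}\ge1$, put
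\[
D_\tau h(n)=p_{mm'}[h(n+\delta_{mm'})-h(n)]+p_{m'm}[h(n-\delta_{mm'})-h(n)].
\]

Consider a policy that is stopped after a fixed number of rounds. Reveal the outcomes of the teams one at a time, updating the state after each. Since the teams of a round are disjoint, both models of a team are present when its turn comes. Let $G(n,\tau)$ be the expected number of teams of type $\tau$ whose turn comes at state $n$. Summing conditional expected increments gives
\begin{equation}\label{eq:dynkin}
\sum_{n,\tau}G(n,\tau)\,D_\tau h(n)=\E\,h(\text{final state})-\E\,h(\text{initial state}).
\end{equation}
The upper bounds derived from (\ref{eq:dynkin}) will not depend on the number of rounds. They extend to all policies by monotone convergence.

For (\ref{eq:frac}), take $h(n)=N^2-\sum_mn_m^2$, so that $D_\tau h=-4p$. By (\ref{eq:dynkin}) the expected number of teams is finite. A policy that continues until unanimity therefore reaches $h=0$ almost surely. Letting the number of rounds grow in (\ref{eq:dynkin}) gives the formula.

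\begin{lemma}\label{lem:cross}
Uniformly over policies, the expected number of teams whose models lie in different classes is $O(N^2)$. The expected number of such teams whose models do not tie is $O(N)$.
\end{lemma}

\paragraph{Proof}
Give the classes distinct ranks in $\{1,\dots,s\}$ such that $r_m>r_{m'}$ whenever $m$ beats a model $m'$ of another class. Here $r_m$ is the rank of the class of $m$. Let $h(n)=\sum_mr_mn_m\in[0,sN]$. Then $D_\tau h=a_{mm'}(r_m-r_{m'})\ge0$, and this constant is positive for untied pairs in different classes. The second claim follows from (\ref{eq:dynkin}). Moreover,
\[
D_\tau(h^2)=2h\,D_\tau h+(p_{mm'}+p_{m'm})(r_m-r_{m'})^2
\]
is nonnegative, and is at least $2\underline p$ for pairs in different classes. Applying (\ref{eq:dynkin}) to $h^2$ gives the first claim. \done

\begin{lemma}\label{lem:rot}
Let a cycle with $\ell$ models attain the minimum in (\ref{eq:gamma}), and put $c_0=\gamma\ell+\bar\theta$. For each integer $1\le d\le N/\ell$ there are an initial state and a policy that, for every $T$, form $d$ teams in each of the first $T$ rounds with probability at least $1-\ell T\exp(-\gamma N+c_0d)$.
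\end{lemma}

\paragraph{Proof}
Label the cycle $1,\dots,\ell$, with $j$ beating $j+1$, and write $\theta_j=\theta_{j,j+1}$. Set quotas $q_j=\gamma(N-\ell d)/\theta_j$. They sum to $N-\ell d$, so we can start with all workers on the cycle and $n_j\ge q_j$ for every $j$. In each round there is an index $j$ with $n_{j+1}\ge q_{j+1}+d$. Choose one. If $n_j\ge d$, form $d$ teams of type $\{j,j+1\}$. Otherwise stop forever.

Let $Z_i=\exp(-\theta_in_i)$ and $\zeta=\exp(-\gamma(N-\ell d))$. Initially $Z_i\le\zeta$. In a round that uses index $j$, each team multiplies $Z_j$ by an independent factor with mean
\[
p_{j,j+1}\exp(-\theta_j)+p_{j+1,j}\exp(\theta_j)+1-p_{j,j+1}-p_{j+1,j}=1 .
\]
The round leaves $n_{j+1}\ge q_{j+1}$, hence $Z_{j+1}\le\zeta$, and it does not change the other $Z_i$. Thus $\E Z_i$ grows by at most $\zeta$ per round, and is at most $T\zeta$ at the start of round $T$. If the policy stops in one of the first $T$ rounds, then at the start of round $T$ some $i$ has $n_i<d$, so $Z_i\ge\exp(-\bar\theta d)$. By Markov's inequality this has probability at most $\ell T\zeta\exp(\bar\theta d)$. \done

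\subsection{Proof of Proposition \ref{prop:life}}

Without cycles every class is a singleton, so lemma \ref{lem:cross} gives the upper bounds in (i) and (ii). For the lower bounds, split the workforce as evenly as possible between two models. One can form $\lfloor N/2\rfloor$ teams at once. If the two models tie, (\ref{eq:frac}) applied to this pair gives order $N^2$.

For the lower bound in (iii), use lemma \ref{lem:rot} with $d=1$ and $T=\lfloor\exp(\gamma N-c_0)/(2\ell)\rfloor$. It gives $\Lambda(N)\ge T/2$.

We turn to the upper bound in (iii). Fix a stopped policy. Call $(n,\tau)$ a \textit{move} if $G(n,\tau)>0$. There are at most $P=s^2(N+1)^s$ moves. Let $(n^*,\tau^*)$ maximize $G$, with value $z^*$. The expected number of teams is at most $Pz^*$. It therefore suffices to assume $z^*\ge1$ and show that $\log z^*\le\gamma N+O(\log N)$.

For $z\in[1,z^*]$, call a move \textit{$z$-heavy} if $G(n,\tau)\ge z$. Form an undirected graph on states by linking $n$ to both $n+\delta_{mm'}$ and $n-\delta_{mm'}$, for every $z$-heavy move $(n,\{m,m'\})$. Let
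\begin{itemize}
\item $X_z$ be the connected component of $n^*$;
\item $B_z$ be the set of $z$-heavy moves $(n,\tau)$ with $n\in X_z$;
\item $E_z$ be the set of types of these moves, and $S_z$ the set of models in those types;
\item $\mu_m(z)=\min_{n\in X_z}n_m$, and $\mu(z)=\sum_{m\in S}\mu_m(z)$.
\end{itemize}
As $z$ increases, the four sets shrink weakly and each $\mu_m$ increases weakly. Also $\tau^*\in E_z$, and $0\le\mu(z)\le\sum_mn^*_m=N$.

\medskip\noindent\textit{Step 1: the moves in $B_z$ almost balance.}
Let $h$ take values in $[0,1]$ on $X_z$ and vanish elsewhere. For a $z$-heavy move outside $B_z$, all three states involved lie outside $X_z$, so $D_\tau h(n)=0$. A move that is not $z$-heavy contributes at least $-z$ to the left side of (\ref{eq:dynkin}). Hence
\begin{equation}\label{eq:balance}
\sum_{(n,\tau)\in B_z}G(n,\tau)D_\tau h(n)\le1+Pz\le2Pz .
\end{equation}

\noindent\textit{Step 2: a bound for each camp.}
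For $m\in S_z$ put
\[
t_m=\max\big(\{0\}\cup\{\theta_{mm'}:\{m,m'\}\in E_z\}\big),\qquad\lambda=t_m+1/N .
\]
Use $h(n)=\exp(-\lambda(n_m-\mu_m(z)))$ on $X_z$ in (\ref{eq:balance}). All three states of a move in $B_z$ lie in $X_z$. Such a move contributes zero if $m\notin\tau$. If $\tau=\{m,m'\}$, then
\[
D_\tau h(n)=h(n)\,\big(1-\exp(-\lambda)\big)\big(p_{m'm}\exp(\lambda)-p_{mm'}\big)\ge h(n)\cdot\frac1{2N}\cdot\frac{\underline p}{N},
\]
because $p_{mm'}\le p_{m'm}\exp(t_m)$. So every term in (\ref{eq:balance}) is nonnegative, and each is at most $2Pz$. Since $n_m-\mu_m(z)\le N$, we obtain
\begin{equation}\label{eq:camp}
G(n,\tau)\le\frac{11PN^2}{\underline p}\,z\,\exp\big(t_m(n_m-\mu_m(z))\big)\qquad\text{for }(n,\tau)\in B_z,\ m\in\tau .
\end{equation}

\noindent\textit{Step 3: comparing two levels.}
Let $\Gamma=\log(11PN^2/\underline p)+\bar\theta$, which is $O(\log N)$. Take $z\le z'$ with $E_z=E_{z'}$, and let $m\in S_z=S_{z'}$. Some move in $B_{z'}$ involves $m$, so the $m$th coordinate is not constant on $X_{z'}$. By connectedness, some link of $X_{z'}$ joins a state where this coordinate is $\mu_m(z')$ to one where it is $\mu_m(z')+1$. The link comes from a move $(n,\tau)\in B_{z'}\subseteq B_z$ with $m\in\tau$ and $n_m\le\mu_m(z')+1$. For this move $G(n,\tau)\ge z'$, so (\ref{eq:camp}) gives
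\begin{equation}\label{eq:R}
R:=\log(z'/z)-\Gamma\le t_m\big(\mu_m(z')-\mu_m(z)\big)\qquad\text{for every }m\in S_z .
\end{equation}

Suppose $R>0$. Then $t_m>0$ for every $m\in S_z$, so each $m\in S_z$ beats some $m'\in S_z$ with $\theta_{mm'}=t_m$. Following these arcs leads to a cycle, whence $\sum_{m\in S_z}1/t_m\ge1/\gamma$. Dividing (\ref{eq:R}) by $t_m$ and summing gives $R/\gamma\le\mu(z')-\mu(z)$. This inequality is trivial when $R\le0$. In either case,
\begin{equation}\label{eq:levels}
\log(z'/z)\le\Gamma+\gamma\big(\mu(z')-\mu(z)\big).
\end{equation}

\noindent\textit{Step 4: summing over levels.}
Since $E_z$ is monotone in $z$, the range $[1,z^*]$ splits into at most $s^2$ intervals on which it is constant. By (\ref{eq:levels}), the logarithmic length of each interval is at most $\Gamma$ plus $\gamma$ times the oscillation of $\mu$ on it. As $\mu$ is monotone with values in $[0,N]$, these oscillations sum to at most $N$. Therefore $\log z^*\le s^2\Gamma+\gamma N$. \done

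\subsection{Proof of Proposition \ref{prop:output}}

\textit{Part (i), upper bound.} Take any sequence of policies. Let $w_\tau$ be the expected number of teams of type $\tau$ in the first $T$ rounds, divided by $NT$. Output per worker and round is at most
\[
\sum_\tau w_\tau Y_\tau+\Big(1-2\sum_\tau w_\tau\Big)\bar y .
\]
It suffices to bound this expression by $\rho^*$ at any limit point $w$. By lemma \ref{lem:cross} and $T/N\to\infty$, the limit vanishes on pairs from different classes. Every tied pair with $w_\tau>0$ therefore has $Y_\tau\le2\rho^*$.

Taking $h(n)=n_m$ in (\ref{eq:dynkin}) gives $|\sum_{m'\ne m}w_{\{m,m'\}}a_{mm'}|\le1/T$. In the limit, the numbers $w_{\{m,m'\}}a_{mm'}$ on the arcs of the beating relation thus form a nonnegative flow that is conserved at every model. Such a flow is a sum of constant flows $\lambda_C\ge0$ around cycles. Consequently
\[
\sum_{\tau\text{ untied}}w_\tau Y_\tau=\sum_C\lambda_C\sum_{(m,m')\in C}\frac{Y_{mm'}}{a_{mm'}}\le2\rho^*\sum_C\lambda_C\sum_{(m,m')\in C}\frac1{a_{mm'}}=2\rho^*\sum_{\tau\text{ untied}}w_\tau .
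\]
Together with $\bar y\le\rho^*$, this proves the bound.

\medskip\noindent\textit{Part (i), lower bound.} The value $\bar y$ is attained without teams, so let $\rho^*>\bar y$. For $\tau=\{m,m'\}$, let $\sigma_\tau=a_{mm'}\delta_{mm'}$ be the expected change of state caused by one team. By the definition of $\rho^*$, there are a class $S'$ and weights $w_\tau\ge0$ on pairs within it such that
\[
\sum_\tau w_\tau=\tfrac12,\qquad\sum_\tau w_\tau\sigma_\tau=0,\qquad\sum_\tau w_\tau Y_\tau=\rho^* .
\]
Indeed, use a single tied pair, or weights proportional to $1/a_{mm'}$ on a cycle. Let $x_m=\sum_{\tau\ni m}w_\tau$, so that $\sum_{m\in S'}x_m=1$.

For distinct $m,m'\in S'$, a directed path from $m$ to $m'$ expresses $\delta_{mm'}$ as a nonnegative combination of the $\sigma_\tau$ with $\tau\subseteq S'$. Hence there is a constant $J$ such that every $g\in\mathbb R^{S'}$ with zero sum can be written as $\sum_\tau\xi_\tau\sigma_\tau$, with $\xi_\tau\ge0$ and $\sum_\tau\xi_\tau\le J\|g\|_\infty$.

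Fix $\varepsilon\in(0,1)$ and set
\[
\hat n_m=N\Big[(1-\varepsilon)x_m+\frac{\varepsilon}{|S'|}\Big]\quad(m\in S'),\qquad\eta=\frac{\varepsilon}{|S'|(J+1)} .
\]
Start from a state supported on $S'$ and within 1 of $\hat n$ in each coordinate. As long as $\|n-\hat n\|_\infty\le\eta N$, write $\hat n-n=\sum_\tau\xi_\tau\sigma_\tau$ as above, and form $\lfloor(1-\varepsilon)Nw_\tau+\xi_\tau\rfloor$ teams of each type $\tau$. Once the inequality fails, stop forming teams. The policy is feasible, because the number of holders of $m$ that it needs is at most
\[
(1-\varepsilon)Nx_m+J\eta N=\hat n_m-\eta N\le n_m .
\]

After such a round, the conditional mean of each $n_m$ is within $s$ of $\hat n_m$. The change in $n_m$ is a sum of at most $N/2$ independent variables in $[-1,1]$. By \citet{Hoeffding}, such a sum deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/N)$. Take $x=\eta N/2$. For large $N$, the policy stops within $T$ rounds with probability at most $2sT\exp(-\eta^2N/4)$, which tends to zero.

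Before stopping, expected output per worker in each round is at least $\rho^*-O(\varepsilon)-O(1/N)$, with constants independent of $\varepsilon$. Afterwards it is at least $\min_my_m$. Let $N\to\infty$ and then $\varepsilon\to0$.

\medskip\noindent\textit{Part (ii).} We have $\bar y\le W(N,T)\le\bar y+\max_\tau|Y_\tau-2\bar y|\cdot\Lambda(N)/(NT)$. Apply proposition \ref{prop:life}.

\medskip\noindent\textit{Part (iii).} Choose $\eta\in(0,1/\ell)$ with $c_0\eta<\gamma-\limsup(\log T)/N$. Lemma \ref{lem:rot} with $d=\lfloor\eta N\rfloor$ gives $\liminf W(N,T)\ge\bar y+\eta\min_\tau(Y_\tau-2\bar y)$. \done

\subsection{Remaining Proofs}

\paragraph{Proof of Lemma \ref{lem:two}}
Suppose that $m$ is correct about every technology on which $m$ and $m'$ differ. Their likelihood ratio depends only on outputs from those technologies, so it has the same law under $Q$ as under $m$. The holder of $m$ then switches with probability $\alpha$. The holder of $m'$ switches with probability equal to the power of her test, which is at least $\alpha$. Thus $a_{mm'}\ge0$.

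It follows that no model beats the true one, and that the entirely wrong model beats none. If $|K|\le2$, at most two other models remain, and two models cannot form a cycle. \done

\paragraph{Proof of Proposition \ref{prop:three}}
Number the technologies modulo 3, and let $m_j$ be skeptical about $j$ only. In the second period, let a holder of $m_j$ put effort $e^{\HH}$ into $j+1$. This is optimal because $U_{\LL}\le U_{\HH}$.

Let Ann hold $m_{j+1}$ and Bob hold $m_j$. In the second period only $j+1$ and $j+2$ are used, and Bob is initially optimistic about both. His continuation payoff is therefore constant. Effort $e^{\HH}$ in $j+2$ is a first-period best response for him, whatever Ann does. The two models agree on $j+2$, so his output does not enter the tests.

Under Ann's model her own switch has probability $\alpha$ for all actions, while Bob's switch is worth
\[
\Delta=\E_{\HH}[v(Y)|e^{\HH}]-\E_{\LL}[v(Y)|e^{\HH}]>0
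\]
to her. Up to a constant, her payoffs from effort $e$ in technologies $j$, $j+1$ and $j+2$ are, respectively,
\[
U_{\HH}(e)+\Delta\phi(e),\qquad U_{\LL}(e)+\Delta\phi(e),\qquad U_{\HH}(e)+\Delta\alpha .
\]
The second expression uses equal falsifiability. The first is weakly the largest, and by continuity it has a maximizer $e^*$. So effort $e^*$ in $j$ is a best response.

By assumption \ref{ass:base}(iii), $\phi$ is nondecreasing, which gives $e^*\ge e^{\HH}$. The derivative of her objective at $e^{\HH}$ is $\Delta\phi'(e^{\HH})>0$. Hence $e^*>e^{\HH}$, and also $\phi(e^*)>\phi(e^{\HH})\ge\alpha$.

Because $Q_j=\HH$, Bob switches with probability $\phi(e^*)$ and Ann with probability $\alpha$. So $m_{j+1}$ beats $m_j$ for every $j$. Three of the team's four efforts equal $e^{\HH}$ and the fourth equals $e^*$, which gives the output formulas. \done

\paragraph{Proof of Proposition \ref{prop:any}}
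Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha)$. Recall that $\varphi<0.4$ and $|\varphi'|<0.25$.

\medskip\noindent\textit{Part (i).} In the second period, the unique optimum for a holder of $m_k$ is effort 1 in $k$. In a team holding $m_i$ and $m_j$, each member thus values the other's switch at $\beta$, and expects to switch herself with probability $\alpha$ whatever she does.

Consider the holder of $m_i$. Let $x$ be her partner's effort if he uses $i$ or $j$, and let $x=0$ otherwise. Up to a constant, effort $e$ in $i$ gives her
\begin{equation}\label{eq:gausspay}
e-\tfrac12e^2+\beta\,\Phi\big(\sqrt{e^2+x^2}-z\big).
\end{equation}
Any other technology removes the term $e$ and does not raise the last term. Also, (\ref{eq:gausspay}) is strictly increasing on $[0,1]$. So every best response uses her own technology with $e\in[1,2]$.

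Write $r=\sqrt{e^2+x^2}\ge1$. The derivative of (\ref{eq:gausspay}) is $1-e+\beta\varphi(r-z)e/r$, which is positive at $e=1$ and negative at $e=2$. The second derivative is
\[
-1+\beta\big[\varphi'(r-z)e^2/r^2+\varphi(r-z)x^2/r^3\big]<0 .
\]
Efforts $e_i,e_j$ are therefore an equilibrium if and only if $1-1/e_i=\beta\varphi(r-z)/r=1-1/e_j$, where $r=\sqrt{e_i^2+e_j^2}$. This means that they are equal and solve
\[
e-1=\beta\,\varphi(\sqrt2\,e-z)/\sqrt2 .
\]
The right side lies in $(0,1)$ and has slope below 1. Hence there is exactly one solution $e^*$, and it lies in $(1,2)$.

\medskip\noindent\textit{Part (ii).} Let the output of $k$ be $e+\xi_k$, where $\xi_k$ has mean zero and an everywhere positive density $f_k$. Assumptions \ref{ass:base} and \ref{ass:noise} then hold. Denote the first-period outputs by $Y_i$ and $Y_j$. The log likelihood ratio of $m_i$ to $m_j$ is $e^*(Y_i-Y_j)$, and under $m_j$ we have $Y_i-Y_j\sim\mathcal N(-e^*,2)$. So the holder of $m_j$ switches when $Y_i-Y_j>t$, where $t=\sqrt2\,z-e^*$. Under $Q$ this difference equals $\xi_i-\xi_j$. Thus $a_{m_im_j}=\mathcal B(f_i,f_j)$, where
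\[
\mathcal B(f,g)=\iint\psi(x-x')f(x)g(x')\,dx\,dx',\qquad\psi(x)=\mathbf 1\{x>t\}-\mathbf 1\{x<-t\}.
\]
The bilinear form $\mathcal B$ is antisymmetric.

Let $I$ be any open interval of length $2|t|+2$, and let $V$ be the space of continuous functions with compact support in $I$. Let $V_0$ be the subspace on which
\[
\int g(x)\,dx=\int xg(x)\,dx=\mathcal B(g,\varphi)=0 .
\]
We claim that some $g,h\in V_0$ have $\mathcal B(g,h)=1$.

Take a nonzero $g\in V$ supported in the central unit interval of $I$. The convolution $\psi*g$ has derivative $g(x-t)+g(x+t)$. This derivative is supported in $I$, and it is not identically zero, since its Fourier transform is $2\cos(t\omega)\hat g(\omega)$. So $\psi*g$ does not vanish identically on $I$, and $\mathcal B(\cdot,g)$ is a nonzero functional on $V$. Such functions $g$ form, with zero, an infinite-dimensional space. Hence the map $g\mapsto\mathcal B(\cdot,g)$ has infinite rank on $V$.

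If $\mathcal B$ vanished on $V_0\times V_0$, this map would send $V_0$ into the annihilator of $V_0$. Since $V_0$ has codimension at most 3, the rank would be at most 6. This contradiction proves the claim.

For each $i<j$ choose such an interval $I_{ij}$, with functions $g^{ij},h^{ij}$ as in the claim. Place the intervals more than $|t|$ apart. For functions attached to different intervals, $\psi(x-x')$ is constant on the product of their supports. As they integrate to zero, $\mathcal B$ vanishes on such pairs. Define
\[
g_i=\sum_{j>i}g^{ij}+\sum_{j<i}A_{ji}h^{ji},\qquad f_i=\varphi+\eta g_i .
\]
For $i<j$, the only interval used by both $g_i$ and $g_j$ is $I_{ij}$, so $\mathcal B(g_i,g_j)=A_{ij}$. For small $\eta>0$, each $f_i$ is a positive density with mean zero, within $\varepsilon$ of $\varphi$ in total variation. Finally, $\mathcal B(\varphi,\varphi)=\mathcal B(g_i,\varphi)=\mathcal B(\varphi,g_j)=0$, so $\mathcal B(f_i,f_j)=\eta^2A_{ij}$.

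Since expected output equals effort, $y_m=2$ and $Y_{mm'}=2e^*+2$. The value of $\rho^*$ follows from its definition. \done

\paragraph{Proof of Proposition \ref{prop:random}}
We use a product Lyapunov function, as is customary for zero-sum dynamics \citep{AkinLosert}. Let $S'$, with $|S'|\ge2$, be the set of models present. It suffices to show that one of them disappears within $O(N^2\log N)$ rounds in expectation, since this can happen at most $s-1$ times.

Put $a_{mm}=0$. An antisymmetric matrix game has value zero, so there is a probability vector $\pi$ on $S'$ with $\sum_m\pi_ma_{mm'}\le0$ for all $m'\in S'$. Let $\Psi(n)=\prod_{m:\pi_m>0}n_m^{\pi_m/2}$.

Consider a round that starts at $n$ with all of $S'$ present and ends at $n'$. Let $R_m=n'_m/n_m\in[0,2]$. Any two workers are paired with probability $1/(N-1)$, so
\[
\sum_m\pi_m\,\E R_m=1+\frac1{N-1}\sum_{m'}n_{m'}\sum_m\pi_ma_{mm'}\le1 .
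\]
On $[0,2]$ we have $\sqrt R=\frac{1+R}2-\frac{(\sqrt R-1)^2}2\le\frac{1+R}2-\frac{(R-1)^2}{12}$. The inequality of arithmetic and geometric means gives
\[
\frac{\E\Psi(n')}{\Psi(n)}\le\sum_m\pi_m\E\sqrt{R_m}\le1-\frac1{12N^2}\sum_m\pi_m\PP(n'_m\ne n_m).
\]

For $m\in S'$, divide the workers into holders and non-holders of $m$, and pick a worker in the smaller group. With probability at least $1/2$, her partner is in the other group. Conditional on such a matching and on the outcomes of all other teams, this team changes $n_m$ by $+1$ and by $-1$ with probability at least $\underline p$ each. At least one of these outcomes gives $n'_m\ne n_m$. Hence $\PP(n'_m\ne n_m)\ge\underline p/2$.

While all of $S'$ is present, $1\le\Psi\le\sqrt N$. The probability that this is still so after $T$ rounds is therefore at most $\sqrt N\,\big(1-\underline p/(24N^2)\big)^T$. Summing the minimum of this bound and 1 over $T$ gives $O(N^2\log N)$. \done

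\end{document}
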